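# AN INDUCTION THEOREM FOR SYNTACTIC TRANSLATIONS OF AMBIGUOUS GRAMMARS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A right linear grammar with $m$ productions and $n$ variables has rank $r=m-n+1$. If the grammar is deterministic, $r$ sentences chosen in advance suffice to discover any syntactic translation up to equivalence. We find what becomes of this number when the grammar may be ambiguous and the observer sees the set of translations of each sentence. For $r$ and $m/r$ sufficiently large, the worst case is the busy beaver function iterated $2r+O(1)$ times on $m$, or $r+O(1)$ times if there is only one output symbol. The lower bound holds already for linear ambiguity, whereas bounded ambiguity gives an elementary upper bound.

## 1. INTRODUCTION

We consider right linear grammars $G=(V_N,V_T,P,S)$, with productions $A\to aA'$ and $A\to a$. We do not require $G$ to be deterministic.

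As in Thrift [14], the *wiring diagram* of $G$ has a node for each variable, a final node $F$, and an arc $A\xrightarrow{a}A'$ or $A\xrightarrow{a}F$ for each production. A walk from $S$ to $F$ is *complete*. The complete walks which spell a sentence $w\in L(G)$ are the *derivations* of $w$. Every node is assumed to lie on a complete walk.

**Definition.** If $G$ has $m$ productions and $n$ variables, its *rank* is $m-n+1$.

**Definition.** Let $\Phi$ be a finite nonempty alphabet. A *syntactic translation* $f$ assigns a word of $\Phi^*$, possibly the empty word $\Lambda$, to each arc. It extends to walks by concatenation, and to sentences by
$$f^{ex}(w)=\{f(\pi):\pi\text{ is a derivation of }w\}.$$
This is a set, so multiplicities are not recorded. Translations $f$ and $g$ are *equivalent* if $f^{ex}=g^{ex}$.

For deterministic $G$, Thrift [14] takes a spanning tree on $V_N$ and one complete walk for each arc outside the tree. He shows that the outputs of these walks determine $f$ up to equivalence. The number of sentences observed is the rank. Sets of linear size are also constructed in [9].

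The same sentences need not work for an ambiguous grammar. For example, let
$$P=\{S\to aT\mid aU,\quad T\to bT\mid c,\quad U\to bU\mid c\}.$$
The rank is 4, and the four walks spell $ac$ and $abc$, each twice. Let $f$ and $g$ both put $\phi$ on the arc from $S$ to $U$. On the loops at $T$ and $U$, let $f$ put $\phi^2,\phi^2$ and let $g$ put $\phi^3,\phi$. All other outputs are empty. Then we have:

| $w$ | $f^{ex}(w)$ | $g^{ex}(w)$ |
|---|---|---|
| $ac$ | $\{\Lambda,\phi\}$ | $\{\Lambda,\phi\}$ |
| $abc$ | $\{\phi^2,\phi^3\}$ | $\{\phi^2,\phi^3\}$ |
| $ab^2c$ | $\{\phi^4,\phi^5\}$ | $\{\phi^3,\phi^6\}$ |

We ask how many sentences, chosen in advance, are needed when ambiguity is allowed, and whether the rank still governs their number. Theorem 1 shows that in the worst case it does: it tells how many times the busy beaver function must be iterated.

Throughout we put
$$\kappa=\min(|\Phi|,2).$$
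A block code embeds any $\Phi^*$ in the free monoid on two letters. We may therefore take $\Phi=\{\phi\}$ when $\kappa=1$, and $\Phi=\{\phi,\theta\}$ when $\kappa=2$.

## 2. ADMISSIBLE SEQUENCES

For $z\ge1$, list effectively the Turing machines with $z$ states and two tape symbols, and let $M(z)\ge z$ be their number. Start the $i$-th machine on a blank tape. If it halts leaving a positive number of ones, call this number $\beta(z,i)$. Otherwise $\beta(z,i)$ is undefined. The *busy beaver function* of Radó [12] is
$$B(z)=\max_i\beta(z,i).$$
We write $B^j$ for its $j$-fold iterate. Two standard properties will be used.

**(B1)** $B$ is nondecreasing, and $B(z)>z$ for $z\ge2$.

**(B2)** For each partial computable function $\psi$ there is a constant $C$ such that $\psi(x)\le B(y)$ whenever $\psi(x)$ is defined and $y\ge\max(x,C)$.

Property (B2) holds because a machine with $O(\log(x+2))$ states can write $x$ in binary and then produce $\psi(x)$ in unary.

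**Definition.** Fix $z,D\ge1$. A sequence $k=(k_1,\dots,k_D)$ of positive integers is *admissible* for $z$ if the numbers
$$z_1=z,\qquad z_{l+1}=\beta(z_l,k_l)\quad(1\le l<D)$$
are all defined, and $k_l\le M(z_l)$ for $1\le l\le D$. A *side branch* of an admissible $k$ is a sequence
$$(k_1,\dots,k_{l-1},i),\qquad 1\le l\le D,\quad 1\le i\le M(z_l),\quad i\ne k_l .$$

There is an algorithm which, given $z$ and $k$, halts exactly when $k$ is admissible, and then lists its side branches. By choosing a best machine at each of the first $D-1$ places, and $k_D$ freely, we see that
$$\text{there are at least }B^{D-1}(z)\text{ admissible sequences.}\tag{1}$$

We next represent sequences by words, so that each word carries $\kappa$ entries. Let $D=\kappa d$. Given $k$, define $x(k)=(x_0,\dots,x_d)$ by
$$
\begin{array}{lll}
x_0=\Lambda, & x_j=\phi^{k_j} & (\kappa=1),\\[2pt]
x_0=\theta, & x_j=(\phi^{k_{2j-1}}x_0\cdots x_{j-1})^{k_{2j}} & (\kappa=2).
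\end{array}
$$

Let $y_0,\dots,y_d$ be unknowns, and write $Y_{<j}=y_0\cdots y_{j-1}$ and $Y_{>j}=y_{j+1}\cdots y_d$. To each sequence $\sigma=(\sigma_1,\dots,\sigma_l)$ of positive integers, with $1\le l\le D$, we attach the word equation
$$\phi^{o_\sigma}\,y_0y_1\cdots y_d=Q_\sigma .\tag{$E_\sigma$}$$
The number $o_\sigma$ and the word $Q_\sigma$ are as follows.

| Case | $o_\sigma$ | $Q_\sigma$ |
|---|---|---|
| $\kappa=1,\ l=j$ | $0$ | $Y_{<j}\,\phi^{\sigma_l}\,Y_{>j}$ |
| $\kappa=2,\ l=2j-1$ | $\sigma_l$ | $y_j\,\phi^{\sigma_l}\,Y_{<j}\,Y_{>j}$ |
| $\kappa=2,\ l=2j$ | $0$ | $Y_{<j}\,(\phi^{\sigma_{l-1}}Y_{<j})^{\sigma_l}\,Y_{>j}$ |

For example, let $\kappa=d=2$ and $k=(2,1,1,2)$. Then $x_1=\phi^2\theta$ and $x_2=(\phi\theta\phi^2\theta)^2$. At $x(k)$, the equation for $\sigma=(2,1,i)$ says that $x_2$ commutes with $\phi^i\theta\phi^2\theta$. This is true only for $i=1$.

**LEMMA 1:** *Let $k$ and $k'$ be sequences of length $\kappa d$, both admissible for $z$. Then $x(k)$ solves $(E_\sigma)$ for some side branch $\sigma$ of $k'$ if and only if $k\ne k'$.*

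**Proof:** Suppose $\sigma$ has length $l$ and agrees with $k$ in its first $l-1$ places. We claim that $x(k)$ solves $(E_\sigma)$ exactly when $\sigma_l=k_l$.

In the first and third cases of the table, cancellation leaves an equation between the $k_l$-th and $\sigma_l$-th powers of one nonempty word. The claim follows.

In the second case put $p=x_0\cdots x_{j-1}$, which begins with $\theta$. Cancellation leaves
$$\phi^{\sigma_l}p\,x_j=x_j\,\phi^{\sigma_l}p .$$
If $\sigma_l=k_l$, then $x_j$ is a power of $\phi^{\sigma_l}p$ and the equation holds. Otherwise it fails, since the left side begins with $\phi^{\sigma_l}\theta$ and the right side with $\phi^{k_l}\theta$. This proves the claim.

If $k=k'$, the claim shows that no equation of a side branch is solved. If $k\ne k'$, let $l$ be the first place where they differ. The number $z_l$ is the same for both sequences, so $(k_1,\dots,k_l)$ is a side branch of $k'$. By the claim, $x(k)$ solves its equation. ∎

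## 3. THE INDUCTION PROBLEM

An observer knows $G$ and $\Phi$. He chooses a finite set $W\subseteq L(G)$ and is shown $f^{ex}(w)$ for each $w\in W$. From this he must find a translation equivalent to $f$.

**Definition.** $W$ is a *test set* for $G$ if any two translations $f,g$ with $f^{ex}=g^{ex}$ on $W$ are equivalent.

If $W$ is a test set, the observer may enumerate translations and take the first which fits his observations. If it is not, no method succeeds for every $f$.

**THEOREM 1:** *There is an absolute constant $c$ with the following properties.*

*(a) Let $m\ge2$. Every right linear grammar with at most $m$ productions and rank at most $r$ has a test set of at most*
$$B^{\kappa r+c}(m)$$
*sentences, none of them longer than this number.*

*(b) Let $r\ge c$ and $m\ge cr$. There is a right linear grammar with at most $m$ productions and rank at most $r$ for which every test set has at least*
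$$B^{\kappa r-c}(m)$$
*sentences. It has two terminals, and each sentence $w$ has at most $c|w|$ derivations. It also has two translations which differ on exactly one sentence, and that sentence has length at least $B^{\kappa r-c}(m)$.*

**Remark:** The mere existence of a finite test set is not the new point. It follows from the compactness of systems of word equations [1], [7], by the kind of argument which Albert and Lawrence [2] apply to finite substitutions. The closest earlier work is that of Culik and Karhumäki [3], who find test sets effectively for transducers with a bounded number of states and a bounded number of outputs per sentence. Muscholl and Puppis [11] extend their method to streaming string transducers.

Without a bound on the number of outputs, equivalence is undecidable [6], even with one output symbol [8]. This rules out a computable bound on the lengths of the test sentences. It gives no upper bound, and does not by itself bound their number from below. Theorem 1 determines both the length and the number, up to a bounded number of iterations of $B$.

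We prove (a) here and (b) in Section 4. The first step is the construction of [14], stated for walks. For a variable $A$, let $\rho_A$ be the path from $S$ to $A$ in a fixed spanning tree on $V_N$ rooted at $S$, and let $\rho'_A$ be a shortest walk from $A$ to $F$. Let $\rho_F$ and $\rho'_F$ be empty. If $G$ has rank $r$, there are $r$ arcs outside the tree. For such an arc $e$, from $A$ to $A'$, put
$$\pi_e=\rho_A\,e\,\rho'_{A'} .$$
This is a complete walk of length at most $2n$.

Let $H$ be a group, and let $\xi\in H^r$ be indexed by the arcs outside the tree. For a walk $\pi$, write $\pi(\xi)$ for the product of the $\xi_e$ along $\pi$, tree arcs being omitted.

**LEMMA 2** (after Thrift): *For every map $f$ from the arcs to $H$ there is a $\xi\in H^r$ with $f(\pi)=\pi(\xi)$ for all complete walks $\pi$. Every $\xi\in H^r$ is determined by the $r$ values $\pi_e(\xi)$.*

**Proof:** For any arc $e$ from $A$ to $A'$, put $\xi_e=f(\rho_A)f(e)f(\rho_{A'})^{-1}$. This is the identity on tree arcs, and the product along a complete walk $\pi$ telescopes to $f(\pi)$.

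For the second statement, note that $\pi_e(\xi)=\xi_e\,\rho'_{A'}(\xi)$. Every arc of $\rho'_{A'}$ ends nearer to $F$ than $e$ does. Hence the $\xi_e$ can be recovered in order of increasing distance to $F$. ∎

**Proof of Theorem 1(a):** By (B1) we may suppose that the rank is exactly $r$. We use matrices and the Hilbert basis theorem, as in [7]. The count by dimension which follows is related to the ordinal mind change bounds for polynomial ideals in [13].

If $\kappa=1$, let $H=(\mathbb C,+)$ and send $\phi$ to $1$. If $\kappa=2$, let
$$H=\left\{\begin{pmatrix}u&v\\0&1\end{pmatrix}:u,v\in\mathbb C,\ u\ne0\right\},\qquad
\phi\mapsto\begin{pmatrix}3&1\\0&1\end{pmatrix},\quad
\theta\mapsto\begin{pmatrix}3&2\\0&1\end{pmatrix}.$$
In both cases $\Phi^*$ is embedded in $H$. For $\kappa=2$, a word is recovered from the ternary digits of $v$. Also $H$ is an affine variety over $\mathbb Q$ of dimension $\kappa$, with polynomial multiplication. For $\kappa=2$ we take $u^{-1}$ as a third coordinate.

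For $t\ge0$, let $Z_t$ be the set of $(\xi,\eta)\in H^r\times H^r$ such that
$$\{\pi(\xi):\pi\text{ derives }w\}=\{\pi(\eta):\pi\text{ derives }w\}\tag{2}$$
for all sentences $w$ of length at most $2n+t$. Condition (2) is built from equations $\pi(\xi)=\pi'(\eta)$ by finite conjunctions and disjunctions. Thus
$$Z_0\supseteq Z_1\supseteq\cdots$$
are algebraic sets over $\mathbb Q$, and their equations can be computed from $G$ and $t$. If the chain is constant from $Z_t$ onward, then by Lemma 2 the sentences of length at most $2n+t$ form a test set.

Fix $\xi$. If $(\xi,\eta)\in Z_0$, then (2) leaves finitely many choices for each $\pi_e(\eta)$, and hence for $\eta$. The projection of $Z_0$ to the first factor therefore has finite fibres, and
$$\dim Z_0\le D:=\kappa r .$$

By a component we mean an irreducible component over $\mathbb Q$. Let $\nu_j(t)$ be the number of components of $Z_t$ of dimension $j$. The minimal primes of a polynomial ideal over $\mathbb Q$, and their dimensions, can be computed from its generators [5]. So $\nu_j(t)$ is computable from $G,j,t$.

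We define times $0=t_{D+1}\le t_D\le\dots\le t_0$ such that the components of dimension at least $j$ do not change from $Z_{t_j}$ onward. Suppose $t_{j+1}$ has been defined, and let $t\ge t_{j+1}$. A component $Y$ of $Z_{t+1}$ of dimension $j$ lies in a component $Y'$ of $Z_t$. If $\dim Y'>j$, then $Y'$ is still a component of $Z_{t+1}$ and properly contains $Y$, which is impossible. Hence $Y=Y'$.

Thus from time $t_{j+1}$ onward, components of dimension $j$ can only disappear. Their number falls to a final value
$$\mu_j\le\nu_j(t_{j+1}).$$
Let $t_j$ be the least $t\ge t_{j+1}$ with $\nu_j(t)=\mu_j$. This has the required property, and the whole chain is constant from $Z_{t_0}$ onward.

It remains to estimate $t_0$. Name the symbols of grammars in a standard way, and code quadruples $(G,j,t,\mu)$ effectively by integers. Let $q_j$ be the code of $(G,j,t_{j+1},\mu_j)$. Define a partial computable function $\psi$ as follows. Given the code of $(G,j,t,\mu)$, search for the least $t'\ge t$ with $\nu_j(t')=\mu$.

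* If $j>0$, return the largest code of a quadruple $(G,j-1,t',\mu')$ with $\mu'\le\nu_{j-1}(t')$.
* If $j=0$, return $(|P|+1)^{2n+t'}$.

The function $\psi$ depends only on $\kappa$. It is defined at each $q_j$, and $q_{j-1}\le\psi(q_j)$ for $j>0$. Moreover $\psi(q_0)$ bounds both the number and the lengths of the sentences in our test set.

There are finitely many grammars with at most $m$ productions, apart from names and unused terminals. Since $\mu_D\le\nu_D(0)$, there is a computable function $\psi_0$, depending only on $\kappa$, with $q_D\le\psi_0(m)$.

Let $C$ serve in (B2) for both $\psi$ and $\psi_0$. Put $y=B^C(m)$, so that $y\ge\max(m,C)$ by (B1). We obtain in turn
$$q_D\le B(y),\quad q_{D-1}\le B^2(y),\quad\dots,\quad q_0\le B^{D+1}(y),$$
and finally $\psi(q_0)\le B^{D+2}(y)=B^{\kappa r+C+2}(m)$. ∎

## 4. THE LOWER BOUND

Call a sentence *indispensable* if there are two translations which differ on it and on no other sentence. Every test set contains every indispensable sentence.

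Fix $z,d\ge1$. We construct a grammar of rank at most $d+O(1)$ with an indispensable sentence for each admissible sequence of length $\kappa d$. As is usual in undecidability proofs for equivalence (compare [6], [8]), nondeterminism will conceal the difference between two translations on every incorrect computation. Here it must do so with linear ambiguity, and each word $x_j$ may cost only one unit of rank.

**The machine.** We use a deterministic machine with $h\ge3$ counters. An instruction $q$ specifies a source state, the set of counters which are zero, increments $\delta_i(q)\in\{-1,0,1\}$, and a target state. It never decrements a zero counter. No instruction leaves the halting state. Certain instructions are marked *open*, *print* or *close*.

Number the sequences of $\kappa d$ positive integers by the positive integers, bijectively and effectively in $d$. Started with counters $(z,d,e,0,\dots,0)$, where $e$ is the number of $k$, the machine is to behave as follows.

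* It halts if and only if $k$ is admissible for $z$.
* If it halts, its marked instructions form successive groups *open, print, …, print, close*, one group for each side branch $\sigma$ of $k$.
* At the *open* instruction of this group, counter 1 holds $o_\sigma$. At the *print* instructions it holds the successive letters of $Q_\sigma$, with $y_j$ written as $j$ and $\phi$ as $d+1$.

Counter machines compute all partial computable functions [10], so such a machine exists. It first computes a code for the whole list and then unpacks it. The machine depends only on $\kappa$.

A *record* is a word
$$R=q\;1^{v_1}\#\,1^{v_2}\#\cdots1^{v_h}\#\,1^{v_0}\#,$$
where $q$ is an instruction. We call $1^{v_i}$ its *field* $i$. The numbers $v_1,\dots,v_h$ represent the counters just before $q$ is executed. The extra number $v_0$ is meant to be the total length of all later records.

A nonempty product $u$ of records is *well formed* if:

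1. the first record has the initial state as its source and has counters $(z,d,e,0,\dots,0)$ for some $e\ge1$;
2. in each record the zero counters are those specified by its instruction;
3. the target of each instruction is the source of the next;
4. the last record has the halting state as its target and has $v_0=0$.

For consecutive records $R,R'$, with field lengths $v_i,v'_i$ and with $q$ the instruction of $R$, put
$$\Delta_0=v_0-v'_0-|R'|,\qquad \Delta_i=v'_i-v_i-\delta_i(q)\quad(1\le i\le h).$$
A well formed word is *correct* if all these numbers vanish for all consecutive records. A correct word describes a halting computation, and its fields 0 are determined by working backward. Hence there is exactly one correct word $u_k$ for each admissible $k$, and there are no others.

**The diagram.** For the present, the terminals are the instructions, $1$, $\#$, and an end mark $\dashv$, and parallel arcs are allowed. The arcs labelled $\dashv$ are exactly those which enter $F$. A *waiting node* has a loop for every terminal except $\dashv$.

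The diagram has three parts and does not depend on $k$. We describe it together with a translation $f_k$, where $k$ is admissible. Write
$$x(k)=(x_0,\dots,x_d),\qquad X=x_0\cdots x_d,\qquad x_{d+1}=\phi .$$
Note that $X\ne\Lambda$.

*Part I.* Take a deterministic automaton for the well formed words. It can be chosen independent of $z$ and $d$, apart from two simple paths of $z$ and $d$ arcs which read fields 1 and 2 of the first record. Every arc has output $\phi^4$. From each accepting node draw two arcs to $F$. One is *special* and has output $X$, and the other has output $\Lambda$.

On $u{\dashv}$, with $u$ well formed, this part produces
$$\phi^{4|u|}X\quad\text{and}\quad\phi^{4|u|}.\tag{3}$$

*Part II.* This part begins at a waiting node and ends at a second waiting node, from which an arc with output $X$ leads to $F$. The loops at both nodes have output $\phi^4$. Between the two nodes we place one piece for each $i\in\{0,\dots,h\}$ and each sign $\varepsilon=\pm1$.

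The piece reads a product $RR'$ of two records and nondeterministically marks one of its letters. Its nodes remember which record and field is being read, and whether the mark has been made. The number $\Delta_i$ is a sum of contributions $\lambda\in\{-2,\dots,2\}$, one from each letter of $RR'$:

* For $i\ge1$, the instruction $q$ of $R$ contributes $-\delta_i(q)$. A letter of field $i$ contributes $-1$ in $R$ and $+1$ in $R'$.
* For $i=0$, a letter of field 0 contributes $+1$ in $R$ and $-2$ in $R'$. Every other letter of $R'$ contributes $-1$.

All remaining contributions are zero. On a letter with contribution $\lambda$ the piece outputs $\phi^{4+\varepsilon\lambda-\mu}$. Here $\mu=2$ before the marked letter and $\mu=0$ after it. At the marked letter there are two arcs, with $\mu=1$ and $\mu=2$. No exponent is negative.

On $u{\dashv}$, with $u$ well formed, this part therefore produces exactly the words
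$$\phi^{4|u|+\varepsilon\Delta_i-p}X,\qquad 1\le p\le2|RR'|,\tag{4}$$
for all $i$, all $\varepsilon$, and all consecutive records $R,R'$ of $u$. Since $|\Delta_i|\le2|RR'|$, the word $\phi^{4|u|}X$ occurs in (4) if and only if $u$ is not correct.

*Part III.* This part begins at a waiting node whose loops have output $\phi^4$. On an *open* instruction it may leave this node and read the record which begins there. In that record it outputs $\phi^8$ for each letter of field 0, $\phi^3$ for each letter of field 1, and $\phi^4$ for every other letter. It then reaches a node $J$.

From $J$, a *print* instruction leads to a node $J_0$. A *close* instruction leads to a last waiting node, which has an arc to $F$. Every other terminal except $\dashv$ is a loop at $J$. Finally there are arcs
$$J_j\xrightarrow{\ 1\ }J_{j+1}\quad(0\le j\le d),\qquad J_j\xrightarrow{\ \#\,\mid\,x_j\ }J\quad(0\le j\le d+1).$$
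Once $J$ has been reached, all outputs other than the displayed $x_j$ are empty.

Suppose $u=u_{k'}$ is correct, and the walk leaves the first waiting node at the group belonging to a side branch $\sigma$ of $k'$. Let $\ell$ be the length of $u$ up to the end of the *open* record. In this record $v_0=|u|-\ell$ and $v_1=o_\sigma$. So the output on first reaching $J$ is $\phi$ to the power
$$4\ell+4v_0-v_1=4|u|-o_\sigma .$$
The rest of the walk outputs $Q_\sigma$ evaluated at $x(k)$. Thus Part III produces exactly the words
$$\phi^{4|u|-o_\sigma}\,Q_\sigma(x(k)),\qquad\sigma\text{ a side branch of }k'.\tag{5}$$
Such a word equals $\phi^{4|u|}X$ precisely when $x(k)$ solves $(E_\sigma)$.

To join the parts, add a node $S$ with a copy of each arc leaving their three initial nodes. Let $g_k$ be the translation which agrees with $f_k$ except that the special arcs have output $\Lambda$.

**LEMMA 3:** *The translations $f_k$ and $g_k$ differ on $u_k{\dashv}$ and on no other sentence.*

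**Proof:** A special arc is used only on sentences $w=u{\dashv}$ with $u$ well formed. For these, (3) gives
$$f_k^{ex}(w)=g_k^{ex}(w)\cup\{\phi^{4|u|}X\}.$$
Under $g_k$, Part I produces only $\phi^{4|u|}$, which is not $\phi^{4|u|}X$. So the two sets differ exactly when neither Part II nor Part III produces $\phi^{4|u|}X$.

By (4), Part II fails to produce it exactly when $u=u_{k'}$ for some admissible $k'$. In that case, by (5) and Lemma 1, Part III fails to produce it exactly when $k'=k$. ∎

**Proof of Theorem 1(b):** We first count the derivations of an arbitrary sentence $w$. Part I has at most two. Part III has at most $|w|$, since its only choice is where to leave the first waiting node.

A derivation in Part II is determined by $i$, $\varepsilon$, the marked letter, the value of $\mu$ there, and the place where $RR'$ begins. That place is one of the last two instructions at or before the marked letter. So Part II has at most $8(h+1)|w|$ derivations.

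Next we estimate the rank. Only two portions of the diagram vary with $z$ and $d$. The simple paths of Part I add as many nodes as arcs. The $d+2$ nodes $J_j$ have $2d+3$ arcs leaving them. Hence the cycle rank of the underlying undirected graph is $d+O(1)$.

Delete all nodes which lie on no complete walk. This cannot increase the cycle rank. Code the terminals by distinct binary words of one fixed length, at least 2. Replace each arc by a path through new nodes which spells the code of its label, and put its output on the first arc of the path. This preserves the cycle rank, the derivations and Lemma 3, and it removes parallel arcs.

The result is the wiring diagram of a right linear grammar with two terminals, whose rank is one more than the cycle rank. Thus, for an absolute integer constant $C$, the grammar has at most $C(z+d)$ productions, rank at most $d+C$, and at most $C|w|$ derivations of each sentence $w$. By Lemma 3 and (1), it has at least $B^{\kappa d-1}(z)$ indispensable sentences.

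Now let $r\ge c$ and $m\ge cr$, with $c$ large compared with $C$. Take
$$d=r-C,\qquad z=\lfloor m/C\rfloor-d .$$
The grammar then has at most $m$ productions and rank at most $r$. Also $d\ge3$ and $z\ge m/(2C)$. For $c$ large enough, (B2) gives $m\le2Cz\le B(z)$. So there are at least $B^{\kappa d-2}(m)$ indispensable sentences.

There are fewer than $2^x$ binary words of length less than $x$, and $2^x\le B(x)$ for large $x$ by (B2). Hence some indispensable sentence has length at least $B^{\kappa d-3}(m)$. Since $\kappa d-3\ge\kappa r-c$ when $c\ge2C+3$, both assertions follow. ∎

## 5. TWO EASIER PROBLEMS

The grammars of Section 4 have linear ambiguity, and this cannot be reduced. Weber and Seidl [15] show that an automaton with $N$ states either has at most $5^{N/2}N^N$ accepting walks for every word, or has a family of words on which the number grows at least linearly with the length. In the first case the next theorem gives an elementary bound. That test sets are computable in this case is known from [3]. The explicit bound uses the linear algebra of the equality theorem for weighted automata [4].

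**THEOREM 2:** *If $G$ has $n$ variables and every sentence has at most $s$ derivations, then the sentences of length less than $(6n+9)^{2s+1}$ form a test set.*

**Proof:** Regard the letters of $\Phi$ as the digits 1 and 2. For $v\in\Phi^*$, let $\gamma(v)$ be the integer with ternary expansion $1v$. Then $\gamma$ is positive and injective. For fixed $v'$, the number $\gamma(vv')$ is an affine function of $\gamma(v)$.

Let $f$ and $g$ be translations. For $w\in V_T^*$, each node $A$, and $0\le j\le2s$, form the sums
$$\sum_\pi\gamma(f(\pi))^j,\qquad\sum_\pi\gamma(g(\pi))^j$$
over the walks from $S$ to $A$ which spell $w$. These make up a vector $p(w)$ with $2(n+1)(2s+1)$ entries. By the binomial theorem, $p(wa)$ is obtained from $p(w)$ by a linear map which does not depend on $w$.

Suppose $w$ has $t\le s$ derivations. Put
$$R_f(x)=x^{s-t}\prod_\pi\bigl(x-\gamma(f(\pi))\bigr),$$
with the product over these derivations, and define $R_g$ likewise. By Newton's identities, the coefficients are polynomials of degree at most $s$ in $p(w)$, and these polynomials do not depend on $t$. Hence
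$$\Theta(w)=\sum_\pi R_f\bigl(\gamma(g(\pi))\bigr)^2+\sum_\pi R_g\bigl(\gamma(f(\pi))\bigr)^2$$
is a fixed polynomial of degree at most $2s+1$ in $p(w)$. It vanishes outside $L(G)$. Since $\gamma$ is positive and injective, it vanishes at a sentence $w$ exactly when $f^{ex}(w)=g^{ex}(w)$.

Let $V(w)$ be the vector of all monomials of degree at most $2s+1$ in $p(w)$. Its dimension is
$$\binom{(2n+3)(2s+1)}{2s+1}\le(6n+9)^{2s+1}.$$
Each letter acts linearly on $V(w)$, and $\Theta$ is linear in $V(w)$. The spans of the sets $\{V(w):|w|\le\ell\}$, for $\ell=0,1,\dots$, are nonzero and grow strictly until they become constant. So if $\Theta$ vanishes on all words shorter than the dimension, it vanishes everywhere. ∎

It also matters in Theorem 1 that the sentences are fixed in advance. Suppose the observer may choose each sentence after seeing the earlier answers, and is not required to make his choices computably. Let $G$ be any grammar with $n$ variables and rank $r$.

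He first observes the sentences spelled by the walks $\pi_e$. Each has at most $n^{2n}$ derivations, which leaves at most $n^{2n}$ possibilities for each $f(\pi_e)$. By Lemma 2, at most $n^{2nr}$ equivalence classes of translations remain. While two classes remain, he observes a sentence on which they differ and so eliminates at least one. Thus $r+n^{2nr}$ sentences suffice, even for the grammars of Section 4.
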